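# The Transition Cost of Multi-Agent Graph Bandits: Lower Bounds and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the transition term $DK$ can be improved in the regret bound $O(\gamma N\log T\,[\sqrt{KT}+DK])$ of Paschalidis, Zhang, and Li, for $N$ agents on a graph with $K$ nodes and diameter $D$. A single agent can reduce $DK$ to $K$ by touring the graph. We show that a team cannot. Up to logarithms, the travel per agent needed for $\sqrt T$ regret is a packing parameter $\Lambda$ of the graph. It has order $NK$ on a long path, and equals $DK$ on every graph once $N\ge K$. We also determine the minimax regret for every horizon and noise level. The answer is tight up to logarithms on graphs with an independent set of linear size, and up to a further additive $\gamma NK$ on all graphs. At low noise the transition cost can dominate the regret. At the worst-case noise level it is always absorbed, and we obtain regret $O(\gamma N\sqrt{KT\log T})$ with no diameter term.

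## I. Introduction

In a multi-armed bandit, a learner samples $K$ unknown distributions and tries to earn as much as if it knew their means. The graph bandit of [2] places the arms on a graph along which the learner must walk. Paschalidis, Zhang, and Li [1] extend it to $N$ cooperating agents, with the reward of node $k$ multiplied by a weight $f_k(c)\le\gamma c$ when $c$ agents occupy it. Their algorithm, `Multi-G-UCB`, has expected regret

$$O\big(\gamma N\log T\,[\sqrt{KT}+DK]\big).\tag{1}$$

The second term pays for sending the whole team across the graph once per node and per doubling of the sample size. This looks wasteful, since one walk of length $2K$ visits every node.

For a single learner, tours are indeed enough. Chen and Al Kontar [3] visit each batch of arms along a travelling-salesman path, and Simchi-Levi and Xu [4] relate switching budgets to Hamiltonian paths. Adversarial rewards have been studied with metric movement costs [5], and with combinatorial actions and a uniform switching cost [6]. Ledford and Regli [7] consider arms that pay only when enough agents select them, but without a graph. We know of no earlier lower bound on the transition cost of a team in the model of [1].

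**Our Contributions.** We construct weights under which the team must substantially rearrange itself to examine a new node, even an adjacent one. This yields a lower bound on travel for every graph, which our algorithm `Multi-G-Sweep` matches up to logarithms. In particular, the $O(NDK\log T)$ moves of `Multi-G-UCB` are nearly optimal on every graph when $N\ge K$. We then characterize the minimax regret. It can be *quadratic* in $N$: on a path with low noise it is $\tilde\Theta(\gamma N^2K)$ over a range of horizons. Finally, we show that $DK$ can be deleted from (1) itself, because the first term there is calibrated to the largest possible noise.

The $\sqrt{KT}$ part of our lower bound follows the standard argument of [9], and the $T^{2/3}$ trade-off is familiar from bandits with paid observations [8]. The new part is the dependence on the graph.

Section II sets up the problem, Section III describes the algorithm, and Section IV states the results. The Appendix contains the proofs.

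## II. Problem Formulation

### A. Multi-Agent Graph Bandit

Let $G$ be a connected undirected graph on $[K]$ with self-loops and diameter $D$. At each of $T$ steps, each of $N$ centrally controlled agents stays put or crosses one edge. We call a crossing a *move*. The counts of agents on the nodes form an allocation $C=(c_1,\dots,c_K)$. Each occupied node reveals one independent reward $X_k\in[0,1]$ with unknown mean $\mu_k$, and the team earns $\sum_k f_k(c_k)X_k$. The weights are known and satisfy

$$f_k(0)=0,\qquad f_k(1)=1,\qquad 0\le f_k(c)\le\gamma c .$$

Regret is measured against $T\max_C\sum_k f_k(c_k)\mu_k$. *Normalized regret* is expected regret divided by $\gamma N$, so each step contributes at most 1.

To separate the cost of noise from the cost of travel, we assume that $X_k-\mu_k$ is $\sigma$-sub-Gaussian, where $0<\sigma\le 1/2$. The case $\sigma=1/2$ imposes no restriction and is the setting of [1]. The learner knows $G$, $T$ and $\sigma$. Let $R^*$ be the minimax normalized regret, for the worst weights and starting positions.

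Throughout, $N,K,\gamma\ge2$. Implied constants are absolute unless stated otherwise, and a tilde hides powers of $\log(KT)$. We put

$$M=\min\{N,K\},\qquad \theta(m)=\left(\sigma^2T^2m/M\right)^{1/3}.$$

### B. Layouts

For an integer $1\le r\le D$, an **$(r,w,n)$-layout** is a family of $n$ disjoint *blocks* of $w$ nodes each, grouped into *districts* of at most $N$ blocks, such that nodes of different districts are at distance at least $r$. Define

$$\Lambda=\max\{rn:\ G\text{ has an }(r,w,n)\text{-layout for some }w\}.$$

Singleton districts give $\Lambda\ge K$. Balls of radius $\lceil r/2\rceil-1$ around one node of each district are disjoint and have at least $r/2$ nodes, so there are at most $2K/r$ districts. Hence

$$K\le\Lambda\le K\min\{D,2N\}.\tag{2}$$

### C. Examples

*1) Values of $\Lambda$.* Each lower bound below uses $w=1$ and $n=\Omega(K)$.

| Graph | Districts | Order of $\Lambda$ |
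|---|---|---|
| Any graph, $N\ge K$ | the whole graph | $DK$ |
| Path, or spider with equal legs | spaced segments of length $\asymp\min\{N,D\}$ | $K\min\{N,D\}$ |
| Cubic grid of fixed dimension $d$, $N\le K$ | spaced cubes of side $\asymp N^{1/d}$ | $KN^{1/d}$ |

The upper bounds follow from (2) and, for the grid, from the fact that there are $O_d(K/r^d)$ districts.

*2) Why a team cannot tour.* Take a spider, that is, many paths of length $2h$ joined at one end. Put a depot at the tip of each of $h$ legs. Depot $j$ needs a crew of $a_j$ agents, where the $a_j$ are distinct numbers in $(N/4,N/2)$. On every other leg, the $j$th of the $h$ outer nodes needs a crew of $N-a_j$. Complete crews are paid in proportion to their size.

To sample such a node without wasting agents, the rest of the team must be at depot $j$. If the main crew advances along its leg, the depot crew must change legs. Otherwise the main crew must change legs itself. Each new node therefore costs $\Omega(ND)$ moves.

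## III. Learning with Few Transitions

### A. Algorithm

`Multi-G-Sweep` uses phased elimination, in the spirit of [10]. Its parameters are integers $n_0\ge1$ and $E\ge0$ and a travel budget $B>0$. Set

$$n_e=4^en_0,\qquad L=\log(2KT^2),\qquad \varepsilon_e=\sigma\sqrt{2L/n_e}.$$

Episode $e$ has a set $A_e$ of active nodes. It estimates each of their means by the average $\hat\mu_k$ of the first $n_e$ samples taken in that episode. For allocations supported on $A_e$, let

$$\hat v(C)=\frac1{\gamma N}\sum_k f_k(c_k)\hat\mu_k .$$

Such an allocation is *plausible* if $\hat v(C)$ is within $2\varepsilon_e$ of the maximum.

**Algorithm 1: `Multi-G-Sweep`** (stopped at time $T$)

1. In episode 0, set $A_0=[K]$ and scout it (Section III-C).
2. For $e=1,\dots,E$:
   - Let $A_e$ consist of the nodes occupied by some allocation that is plausible after episode $e-1$.
   - Form the classes $V_j$ and the set $Z$ (Section III-B).
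   - Scout $Z$ if it is nonempty, and sweep every nonempty $V_j\setminus Z$.
3. Move to a plausible allocation and stay there.

### B. Offline Planning

For each $k\in A_e$, fix a plausible allocation that occupies $k$, called its *witness*. Put $k$ in class $V_j$ if its witness has $j$ agents on $k$. The *anchor* of $V_j$ is a node minimizing $f_k(j)\hat\mu_k$ over $V_j$. Let $C^j$ be the anchor's witness.

Suppose $k\in V_j$ is empty in $C^j$. Moving the anchor's $j$ agents to $k$ cannot decrease $\hat v$, so the result is again plausible. One crew can thus serve a whole class while the other agents stand still.

To *sweep* $U\subseteq V_j$, assemble $C^j$ and hold it for $n_e$ steps. Then send the anchor's crew along a shortest walk through $U$, holding for $n_e$ steps at each node of $U$ that is empty in $C^j$. This holds at most $|V_j|$ allocations, all plausible. It takes at most $2D+\operatorname{walk}(U)$ other steps, where $\operatorname{walk}(U)$ is the length of the walk.

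The set $Z$ of nodes too costly to sweep comes from the next lemma. Call a layout *expensive* if $rn>B$.

**Lemma 1 (Short walks).** For any disjoint sets $V_1,\dots,V_N$ there is a set $Z$ such that:

1. $Z$ is a union of $O(\log^3K)$ sets, each of size at most $2nw$ for some expensive $(r,w,n)$-layout. In particular, $Z=\emptyset$ if $B\ge\Lambda$.
2. The nonempty sets $U_j=V_j\setminus Z$ satisfy $\sum_j\big(D+\operatorname{walk}(U_j)\big)=O(B\log^4K)$.

**Remark 1 (Identical weights).** If all $f_k$ coincide, the active node with the smallest estimate can anchor all of $A_e$, and one walk of length $2K$ per episode suffices. The extra travel in our lower bounds is thus caused by node-dependent weights.

### C. Initialization

To *scout* a set, the agents sample it in parallel without regard to reward.

**Lemma 2 (Scouting).** The agents can collect $n$ samples from every node of a set $Z$ within $D+n+1+(2K+n|Z|)/M$ steps.

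## IV. Main Results

Define

$$\Psi_{\rm stat}=\min\{\sigma\sqrt{KT},\,\theta(K)\},\qquad 
\Psi_{\rm move}=\max_{(r,w,n)\text{-layouts}}\min\{rn,\,\theta(nw)\},$$

$$\Psi=\min\{T,\ D+K/M+\Psi_{\rm stat}+\Psi_{\rm move}\}.$$

Let $\alpha$ be the independence number of $G$, ignoring loops, and let $\kappa=\max\{\sigma,\alpha/K\}$.

**Theorem 1 (Minimax regret).** For every $G$, $\sigma$ and $T\ge1$,

$$R^*=O\big(\Psi\log^5(KT)\big),\qquad 
R^*=\Omega\!\left(\frac{\kappa\Psi}{\log^3K}\right),\qquad 
R^*+K=\Omega\!\left(\frac{\Psi}{\log^3K}\right).$$

The lower bounds hold with nondecreasing weights.

The minimax regret is therefore $\tilde\Theta(\gamma N\Psi)$ on all bipartite, planar and bounded-degree graphs. The same holds on every graph when $\sigma$ is constant, or when $\Psi$ exceeds a large multiple of $K\log^3K$.

Theorem 1 gives the upper bound $\tilde O(\gamma N[\sigma\sqrt{KT}+\Lambda])$. On any graph, the choice $\sigma=K^{-5}$, $T=K^9$ gives $\sigma\sqrt{KT}=1$ and $\Psi\ge\Lambda$. So the term $\Lambda$ cannot be reduced, apart from logarithms and the additive $K$.

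For the graphs in the table, the rate simplifies to

$$\Psi\asymp\min\Big\{T,\ D+K/M+\min\big\{\theta(K),\ \Lambda+\sigma\sqrt{KT}\big\}\Big\}.$$

After an initial period, regret grows like $T^{2/3}$, stays on a plateau of height $\gamma N\Lambda$, and then grows like $\sqrt T$. For example, on a path with $N\le K$ it is

$$\tilde\Theta(\gamma N^2K)\qquad\text{for}\qquad N^2K/\sigma\le T\le N^2K/\sigma^2 .$$

The question of improving the linear dependence on $N$ is raised in [1]. For the transition term, any bound free of $D$ must instead be quadratic in $N$.

If we count moves, neither low noise nor $\kappa$ is needed.

**Theorem 2 (Necessary travel).** Fix any $G$ with $K\ge8$, and any $\sigma$, including $\sigma=1/2$.

1. `Multi-G-Sweep` attains regret $\tilde O(\gamma N[\sigma\sqrt{KT}+\Lambda])$ with $\tilde O(N\Lambda)$ moves.
2. There are nondecreasing weights and a reward instance with the following property. Every algorithm whose worst-case regret for these weights is $o(T^{2/3})$ makes $\Omega(N\Lambda/\log^3K)$ expected moves on this instance, for all large $T$.

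By (2), $\Psi_{\rm move}\le(2MK)^{1/4}\theta(K)^{3/4}=2^{1/4}\sqrt{\sigma KT}$. The plateau therefore disappears at $\sigma=1/2$, and there we can strictly improve (1).

**Theorem 3 (No diameter term at worst-case noise).** For every $G$ and $T\ge2$, `Multi-G-Sweep` attains regret $O(\gamma N\sqrt{KT\log T})$.

*Proof Ideas.* The lower bound has three steps, and a fourth gives the matching upper bound.

**Step 1: Encoding crew sizes.** A general graph has no room for one depot per crew size. We use $O(\log K)$ depots whose crews have distinct subset sums. Each node then determines which depots must be staffed along with it.

**Step 2: Pricing shortcuts.** The team could sample a node while staffing the wrong depots. We perturb the weights so that every such sample costs $\tilde\Omega(\gamma N/M)$, even when $N$ is much larger than $K$.

**Step 3: Forcing a choice.** A learner with small regret must sample about half of the layout many times. It either buys these samples through shortcuts, which gives $\theta(nw)$, or rearranges the team, which gives $rn$.

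**Step 4: Matching the bound.** If the classes have no short walks, a multiscale partition of $G$ exposes expensive layouts. The definition of $\Psi_{\rm move}$ makes these small enough to scout.

**Remark 2 (Weighted graphs).** An extension in [1] charges for each move. If every move has the same price, Theorem 2 determines up to logarithms the total charge needed for $\sqrt T$ regret, on every graph.

## V. Conclusions and Future Work

The transition term of [1] reflects a real cost of coordination, whose size on a given graph is $\Lambda$. We have not optimized the logarithms or studied how to compute $\Psi$, which the tuning in Theorem 1 uses. Our bounds leave a gap when the noise and $\alpha/K$ are both small and the regret is $\tilde O(\gamma NK)$. Directed graphs and the range $1\le\gamma<2$ are not treated.

## Appendix: Proofs of Theorems 1–3

### A. The planning lemmas

**Proof of Lemma 1.** Let $\lambda=\lfloor\log_2K\rfloor+1$, $I=\lceil\log_2D\rceil+1$, and $r_i=\min\{2^i,D\}$. For each scale $0\le i\le I$, we partition $[K]$ into parts of diameter at most $2\lambda r_i$. We color the parts with at most $\lambda$ colors so that parts of equal color are at distance at least $r_i$. All distances are measured in $G$.

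At scale 0 use singletons, and at scale $I$ use a single part. At the other scales use ball growing, as in [11]. To build one color, declare all unassigned nodes available. Choose an available node, and let $S_t$ be the set of available nodes within distance $tr_i$ of it. Take the least $t\ge0$ with $|S_{t+1}|\le2|S_t|$, so that $2^t\le K$. Make $S_t$ a part, make $S_{t+1}$ unavailable, and repeat until no node is available. Each color assigns at least half of the remaining nodes, so $\lambda$ colors suffice.

A *piece* is a nonempty intersection of a part with some $V_j$. Sort the pieces into buckets by scale, by color, and by the power of two $w$ for which their size lies in $[w,2w)$. There are at most $\lambda^2$ buckets per scale. A bucket with $n$ pieces yields an $(r_i,w,n)$-layout: keep $w$ nodes of each piece and group the pieces by part. Let $Z$ be the union of the pieces in buckets with $r_in>B$. This gives the first claim.

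Let $m_{ij}$ count the parts of scale $i$ that meet $U_j$. Each corresponds to a piece in a bucket with $r_in\le B$, so

$$\sum_j r_im_{ij}\le\lambda^2B.$$

Choose a representative of $U_j$ in every part that meets it. For $i<I$, join each representative at scale $i$ to the representative of the part containing it at scale $i+1$. This link has length at most $4\lambda r_i$. The links connect all of $U_j$, so traversing each at most twice gives

$$\operatorname{walk}(U_j)\le8\lambda\sum_i r_im_{ij}.$$

Also $D=r_Im_{Ij}$ when $U_j\neq\emptyset$. Summing over $j$ and the $O(\lambda)$ scales gives the second claim. ∎

**Proof of Lemma 2.** List the nodes along a depth-first walk, repeating one occurrence of each node of $Z$ so that it appears $n$ times in a row. The list has at most $2K+n|Z|$ entries. As in McNaughton's wrap-around rule [12], cut it into consecutive segments of length

$$h=\max\{n,\lceil(2K+n|Z|)/M\rceil\},$$

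the last possibly shorter. There are at most $M$ segments. In $D$ steps, send one agent to the start of each, and then traverse them simultaneously. Any $n$ consecutive entries have distinct positions modulo $h$. They are therefore visited at distinct times and give distinct samples. ∎

### B. Upper bounds

The schedule of an episode is fixed when it begins, and at most $T$ episodes finish. By a union bound, with probability at least $1-2KTe^{-L}=1-1/T$, every estimate from every episode $e$ is accurate to $\varepsilon_e$. The failure event contributes at most 1 to the normalized regret.

On the good event, $\hat v$ is also accurate to $\varepsilon_e$, since $\sum_kf_k(c_k)\le\gamma N$. By induction, an optimal allocation is always plausible. Hence every plausible allocation has normalized gap at most $4\varepsilon_e$.

Episode $e\ge1$ holds at most $K$ allocations for $n_e$ steps each, with gap at most $4\varepsilon_{e-1}$. Let $H_e$ bound the number of its other steps. By Lemma 2, the normalized regret is

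$$O\Big(D+\frac{n_0K}{M}+\sigma T\sqrt{\frac{L}{n_E}}+\sum_{e=1}^E\big[H_e+\sigma K\sqrt{Ln_e}\,\big]\Big).\tag{3}$$

**Upper bound in Theorem 1.** Set $B=D+K/M+\Psi_{\rm stat}+\Psi_{\rm move}$ and $n^*=\sigma^2T^2/B^2$. Then

$$\sigma T/\sqrt{n^*}=B,\qquad n^*m/M=\theta(m)^3/B^2\quad\text{for all }m.\tag{4}$$

If $\theta(K)\le B$, take $E=0$ and $n_0=\lceil n^*\rceil$. By (4), the bound (3) is $O(B\sqrt L)$.

Otherwise $\Psi_{\rm stat}\le B$ forces $\sigma\sqrt{KT}\le B$, and so $\sigma K\sqrt{n^*}\le B$. Take $n_0=1$ and the least $E$ with $n_E\ge n^*$. Then $E=O(\log(2T))$, and $n_e\le4n^*$ for $1\le e\le E$. All terms of (3) other than the $H_e$ sum to $O(B\sqrt L)$.

Since $B\ge\Psi_{\rm move}$, every expensive layout has $\theta(nw)\le B$. Lemma 1 and (4) then give

$$n_e|Z|/M=O(B\log^3K).$$

If $Z\ne\emptyset$, we claim also that $\theta(M)\le B$, so that $n^*\le B$. Take an expensive layout. If $nw\ge M$, the claim is immediate. If not, then $DM>rn>B$. A single district of $M$ nodes is then an expensive $(D,1,M)$-layout, which proves the claim.

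Lemmas 1 and 2 now give $H_e=O(B\log^4K)$. Together with the trivial bound $R^*\le T$, this proves the upper bound. ∎

**Theorem 2, part 1.** Take $B=\Lambda$, $n_0=1$, and the least $E$ with $n_E\ge T/K$. Then $Z=\emptyset$ and $H_e=O(\Lambda\log^4K)$, so (3) gives the regret bound. No agent moves while an allocation is held. The number of moves is therefore $O(N[D+K/M+\sum_eH_e])=\tilde O(N\Lambda)$. ∎

**Theorem 3.** If $T\le K$, the trivial bound suffices. Otherwise take $\sigma=1/2$, $B=\Lambda$, $n_0=\min\{M^2,\lceil T/K\rceil\}$, and the least $E$ with $n_E\ge T/K$. Then

$$D\le\sqrt{KT},\qquad n_0K/M\le K\sqrt{n_0}\le\sqrt{2KT}.$$

If $E\ge1$, then $n_0=M^2$ and $n_E\le4T/K$. There are at most $M$ nonempty classes, each with a walk of length at most $2K$. Thus $H_e\le4MK\le4K\sqrt{n_e}$. The sum in (3) is then geometric, and the total is $O(\sqrt{KTL})$ with $L=O(\log T)$. ∎

### C. The hard instances

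Call an integer $\ell\ge0$ *admissible* if $\ell=0$ or $8(\ell+1)2^\ell\le M$. For admissible $\ell$ and $J\subseteq[\ell]$, put

$$a=\left\lfloor\frac{N}{2\ell+2}\right\rfloor,\qquad \beta=\frac{a}{2^{\ell+3}},\qquad b(J)=\sum_{i\in J}2^{i-1}.$$

Then $a\ge N/(4\ell+4)$ and $\beta b(J)\le a/8$. If $\ell\ge1$, then also $2^\ell\le a/4$.

A *design* chooses $\ell$ nodes as *depots* and $m$ other nodes as *targets*, and gives each target a label $J\subseteq[\ell]$. These nodes receive a crew size $\tau$ and a prize $\pi$:

| Node | Crew size $\tau$ | Prize $\pi$ |
|---|---|---|
| depot $i$ | $a+2^{i-1}$ | $\gamma(\tfrac34\tau+\beta2^{i-1})$ |
| target with label $J$ | $N-a\lvert J\rvert-b(J)$ | $\gamma(\tfrac34\tau-\beta b(J))$ |

A depot or target $k$ is *staffed* if $c_k\ge\tau_k$, and then $f_k(c_k)=\pi_k$. In all other cases $f_k(c_k)=\min\{c_k,1\}$.

The depot crews total less than $(\ell+1)a\le N/2$. Every target therefore has $\tau>N/2$ and $\pi\ge\gamma N/4$, and at most one target is staffed at a time. Since $\tau\ge2$ and $1\le\pi\le\gamma\tau$ throughout, the weights are valid and nondecreasing. The *plain design* has $\ell=0$ and makes every node a target.

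Under the instance $P_0$, targets pay $1/2\pm\sigma$ with equal probability, and other nodes pay $1/2$. For $\epsilon\le\sigma/2$, the instance $P_k$ tilts the two probabilities at target $k$ so that its mean is $1/2+\epsilon$. All these rewards are $\sigma$-sub-Gaussian. One sample of $k$ has Kullback–Leibler divergence

$$-\tfrac12\log(1-\epsilon^2/\sigma^2)\le\epsilon^2/\sigma^2\tag{5}$$

from $P_0$ to $P_k$.

For an allocation, let $s=N-\sum_{k\text{ staffed}}\tau_k$ be the number of *spare* agents, and let $\Delta$ be its unnormalized gap under $P_0$.

**Lemma 3 (Price of shortcuts).** Under $P_0$ the optimal value is $3\gamma N/8$, attained exactly when $s=0$. Every target is staffed in some optimal allocation, and always $\Delta\ge\gamma s/24$. A suboptimal allocation that occupies $y$ targets has

$$\Delta\ge\frac{\gamma N\,y}{128(\ell+1)M}.$$

*Proof.* Let $J'$ be the set of staffed depots. Let $J$ be the label of the staffed target, or $\emptyset$ if there is none. Unstaffed nodes contribute total weight at most $s\le\gamma s/2$. So the deficit $\delta=\frac34\gamma N-\sum_kf_k(c_k)$ satisfies

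$$\delta\ge\gamma\big[s/4+\beta(b(J)-b(J'))\big].$$

*Case 1: a target is staffed and $|J|=|J'|$.* Then $s=b(J)-b(J')$, so $\delta\ge\gamma(1/4+\beta)s$. If $s=0$, then $J'=J$ and $\delta=0$.

*Case 2: all other allocations.* If no target is staffed, then $s>N/2\ge a$. Otherwise $\ell\ge1$ and

$$0\le s=a(|J|-|J'|)+b(J)-b(J').$$

Since $|b(J)-b(J')|<a/4$, we must have $|J|>|J'|$. In either event $s\ge3a/4$, and so

$$\delta\ge\gamma(s/4-a/8)\ge\gamma s/12\ge\gamma a/16 .$$

A target together with the depots in its label has $s=0$. Hence $\Delta=\delta/2$, and the first claims follow.

If $s\ge1$, then $y\le s+1\le2s$, so $\Delta\ge\gamma y/48$. This proves the last claim when $M=N$. When $M=K$, use instead $\Delta\ge\gamma ay/(32K)$. In Case 1 this follows from $\Delta\ge\gamma\beta y/4$ and $2^\ell\le K$. In Case 2 it follows from $y\le K$. ∎

A run *serves* a target if at some step it staffs that target with $s=0$.

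**Lemma 4 (Forced choice).** Let $\sigma\sqrt T/2\le x\le\sigma T/2$. On a design with $m$ targets, every algorithm either serves at least $m/4$ targets in expectation under $P_0$, or has worst-case normalized regret

$$\Omega\!\left(\min\left\{x,\ \frac{\theta(m)^3}{(\ell+1)x^2}\right\}\right).$$

*Proof.* Set $\epsilon=x/T$ and $q=\lfloor\sigma^2/(8\epsilon^2)\rfloor\le T/2$. Let $F_k$ be the event that target $k$ is sampled at most $q$ times.

Under $P_k$, each step that leaves $k$ empty has gap at least $\pi_k\epsilon\ge\gamma N\epsilon/4$. The normalized regret is thus at least $P_k(F_k)\,x/8$. We may therefore assume $P_k(F_k)\le1/4$ for every $k$.

Draw each node's sequence of rewards in advance. The event $F_k$ is determined by the first $q$ rewards of $k$, the other nodes' rewards, and the algorithm's randomness. By (5) and Pinsker's inequality,

$$P_0(F_k)\le P_k(F_k)+\sqrt{q\epsilon^2/(2\sigma^2)}\le1/2 .$$

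So under $P_0$, in expectation, at least $m/2$ targets receive more than $\sigma^2/(8\epsilon^2)$ samples. Suppose fewer than $m/4$ targets are served in expectation. Then at least $m/4$, in expectation, receive that many samples and only at suboptimal steps. By Lemma 3, the normalized regret under $P_0$ is at least

$$\frac m4\cdot\frac{\sigma^2T^2}{8x^2}\cdot\frac1{128(\ell+1)M}=\frac{\theta(m)^3}{4096(\ell+1)x^2}.\qquad∎$$

**Lemma 5 (Price of serving).** Group the targets into districts, and call each district and each depot a *site*. Suppose distinct sites are at distance at least $\rho\ge1$, and at most $u$ targets share both a district and a label. A run that serves $Y$ targets makes at least $a\rho(Y/u-1)$ moves, and its gaps $\Delta$ sum to at least $\gamma a(\rho-1)(Y/u-1)/24$.

*Proof.* The run serves at least $Y/u$ different district–label pairs. Choose one serving time for each, and consider two consecutive chosen times. At both times every agent is on a site.

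If the districts differ, some district holds more than $N/2$ agents at one time and none at the other. If the labels differ, some depot holds at least $a$ agents at one time and none at the other. In both cases at least $a$ agents change site. Each makes at least $\rho$ moves and spends at least $\rho-1$ intermediate steps outside all sites, where it is spare. Apply $\Delta\ge\gamma s/24$ and sum over the disjoint time intervals. ∎

**Lemma 6 (Embedding).** Let $\ell$ be the largest admissible integer. An $(r,w,n)$-layout with $r\ge8(\ell+1)$ and $n\ge256(\ell+2)$ yields a design as in Lemma 5 with

$$m\ge nw/2,\qquad a(\rho-1)\left(\frac m{4u}-1\right)=\Omega\!\left(\frac{Nrn}{\log^3K}\right).$$

*Proof.* Put $\rho=\lfloor r/(4\ell+4)\rfloor\ge2$. Choose $2\ell$ nodes spaced $2\rho$ apart on a shortest path of length $D$. Their balls of radius $\rho-1$ are disjoint. Select the $\ell$ balls containing the fewest nodes of the layout, and make their centers the depots. The layout's nodes outside the selected balls become the targets, with their original districts. Then $m\ge nw/2$, and sites are at distance at least $\rho$.

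A district has at most $M$ blocks, and maximality of $\ell$ gives $M<16(\ell+2)2^\ell$. Distribute the $2^\ell$ labels evenly among the blocks of each district. We may then take $u=16(\ell+2)w$. Finally,

$$a\ge\frac N{4(\ell+1)},\qquad \rho-1\ge\frac r{12(\ell+1)},\qquad \frac m{4u}-1\ge\frac n{256(\ell+2)},$$

and $\ell\le\log_2K$. ∎

### D. Lower bounds

**Lower bounds in Theorem 1.** We treat the terms of $\Psi$ in turn.

*(i) $\min\{T,D+K/M\}=O(R^*)$.* Use the plain design, with one node paying 1 and all others paying 0. Each step that does not staff the paying node loses at least $\frac34\gamma N-1\ge\gamma N/2$. Starting all agents at distance $D$ from that node gives $R^*\ge\frac12\min\{T,D-1\}$.

Now choose the paying node uniformly. Until it is visited, the run agrees with the run in which all rewards are zero. It is therefore staffed at step $t$ with probability at most $(N(t-1)+1)/K$. This is at most $3/4$ for $t\le\lceil K/(4N)\rceil$. Hence $R^*\ge\frac18\min\{T,\lceil K/(4N)\rceil\}$, and the two bounds give (i).

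We note a consequence. If $\sigma T/2<x\le\theta(K)$, then $x^3<4x^2K/M$. So $x<4K/M$, and $\min\{T,x\}=O(R^*)$.

*(ii) $\min\{T,\Psi_{\rm stat}\}=O(R^*)$.* Put $x=\Psi_{\rm stat}$. By the preceding observation, we may assume $x\le\sigma T/2$. Use the plain design with $\epsilon=x/(64T)$. We may also assume that the normalized regret under $P_0$ is at most $x$.

An optimal step yields one sample. By Lemma 3, the expected total number of samples under $P_0$ is thus at most $T+128Mx$. The chain rule and (5) give, for the laws of the whole run,

$$\frac1K\sum_k\mathrm{KL}(P_0\|P_k)\le\frac1{4096}\left(\frac{x^2}{\sigma^2KT}+\frac{128x^3}{\theta(K)^3}\right)\le\frac18 .$$

By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$. Some $k$ is therefore staffed for at most $T/K+T/4\le3T/4$ steps in expectation under $P_k$. Every other step loses at least $(\frac34\gamma N-1)\epsilon\ge\gamma N\epsilon/2$. Thus $R^*\ge x/512$, proving (ii).

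If $x\le\theta(K)$ and $x<\sigma\sqrt T/2$, then $x\le\Psi_{\rm stat}$. Consequently,

$$\min\{T,x\}=O(R^*)\quad\text{for every }x\le\theta(K)\text{ outside the range of Lemma 4}.\tag{6}$$

*(iii) The transition term.* Put $x_0=\min\{T,K,\theta(K)\}$. Fix a layout, let $x=\min\{rn,\theta(nw)\}$, and take $\ell$ as in Lemma 6.

- If $r<8(\ell+1)$, then $\min\{T,x\}\le8(\ell+1)x_0$.
- If $n<256(\ell+2)$, then $x=O(D\log K)$, and (i) gives $\min\{T,x\}=O(R^*\log K)$.
- Otherwise use the design of Lemma 6. By (6), we may assume that Lemma 4 applies to $x$. If at least $m/4$ targets are served in expectation, Lemmas 5 and 6 give normalized regret $\Omega(rn/\log^3K)$. If not, Lemma 4 gives $\Omega(x/\log K)$, since $\theta(m)^3\ge x^3/2$.

Maximizing over layouts and adding (i) and (ii), we obtain

$$\Psi=O\big((R^*+x_0)\log^3K\big).\tag{7}$$

Since $x_0\le K$, this proves the additive lower bound.

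*(iv) $\kappa x_0=O(R^*)$.* First, $\min\{T,K\}\le\sqrt{KT}$ gives $\sigma x_0\le\min\{T,\Psi_{\rm stat}\}=O(R^*)$.

Next put $x=\min\{\alpha,\theta(\alpha)\}$, so that $(\alpha/K)x_0\le\min\{T,x\}$. By (i) and (6), we may assume that $\alpha\ge8$ and that Lemma 4 applies to $x$. Take $\ell=0$, and let the targets be a maximum independent set, with singleton districts. Then $m=\alpha$, $\rho=2$ and $u=1$. Lemmas 4 and 5 give $R^*=\Omega(x)$.

This proves (iv). Substituting it into (7) completes the proof of Theorem 1. ∎

**Theorem 2, part 2.** Take a layout with $rn=\Lambda$. If Lemma 6 applies, use its design. Otherwise $\Lambda=O(K\log K)$, and we use the plain design with singleton districts, so that $\rho=u=1$ and $m=K\ge8$. In both cases,

$$a\rho\left(\frac m{4u}-1\right)=\Omega\!\left(\frac{N\Lambda}{\log^3K}\right).$$

For large $T$, Lemma 4 applies with $x=T^{2/3}$. Its regret bound is then a positive multiple of $T^{2/3}$, with a coefficient independent of $T$. An algorithm with worst-case regret $o(T^{2/3})$ must therefore serve at least $m/4$ targets in expectation under $P_0$, for all large $T$. Lemma 5 gives the claimed number of moves. ∎
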